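# Large Learning Rates Change the Sample Complexity of Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a large learning rate can reduce the number of samples that a kernel method needs. We show that it can, and we determine by how much. Under regularity conditions on the eigenfunctions, gradient descent with stable step sizes learns an eigenfunction of eigenvalue $\lambda$ only when the sample size reaches $\sum_j\min(1,\sigma_j/\lambda)$, where $(\sigma_j)$ is the spectrum of the kernel. A large initial learning rate, followed by annealing and averaging, needs only $\sum_j\min(1,\sigma_j/\lambda)^2$ samples. No estimator obeying the representer theorem needs fewer, up to logarithms.

For inner-product kernels on a hypercube whose $j$-th coordinate has variance $j^{-a}$, with $a<1$, the sample complexity of a leading monomial of degree $\ell$ falls from $d^{(1-a)\ell}$ to $d^{(1-2a)_+\ell}$. Exceeding the stability threshold by any constant factor is enough. We also show that rescaling a small-step estimator cannot in general reproduce the gain, and we give an exponential separation for classification.

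## 1 Introduction

Beugnot, Mairal and Rudi (2022) showed that the learning rate of gradient descent can affect generalization even for kernel least squares. They stop two runs at the same training loss, and find that the run whose step size is close to the stability threshold ends nearer to the target in Hilbert norm.

Their comparison leaves the statistical question open. The small learning rate is not given its best stopping time, and the sample size plays no role. For regression, they note that their bound does not yield a better excess risk. We ask whether large learning rates can learn from samples on which small ones fail, however these are tuned and stopped.

Let $(x_i,y_i)_{i\le n}$ be i.i.d. with $|y_i|\le1$, and let $f^*(x)=\mathbb E[y\mid x]$. We run gradient descent from $0$ in the RKHS of a kernel $k$ on the training loss $F$, and evaluate the excess risk $R$:
$$F(\theta)=\frac1{2n}\sum_{i=1}^n(\theta(x_i)-y_i)^2,\qquad R(\theta)=\|\theta-f^*\|_{L^2}^2 .$$
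Let $\hat\sigma_1$ be the top eigenvalue of the Hessian of $F$. A schedule is *stable* if all its step sizes lie in $[0,2/\hat\sigma_1]$. With $(\sigma_j)$ the population eigenvalues of $k$, define
$$\mathcal N_p(\lambda)=\sum_j\min(1,\sigma_j/\lambda)^p,\qquad p=1,2 .$$
Up to a factor of two, $\mathcal N_1$ is the usual effective dimension. The quantity $\mathcal N_2$ can be far smaller.

**Theorem 1 (Informal version of the main result).** *Under the regularity conditions of Section 3, and up to logarithms, learning an eigenfunction of eigenvalue $\lambda$ takes at least $\mathcal N_1(\lambda)$ samples with stable learning rates. With a large learning rate, $\mathcal N_2(\lambda)$ samples suffice. No estimator in the span of the $k(x_i,\cdot)$ succeeds with fewer.*

**Example 1 (Power-law covariance).** Let $x_j=j^{-a/2}z_j$, with $z$ uniform on $\{\pm1\}^d$, and let $y=z_1\cdots z_\ell$. Allow each method its best inner-product kernel. The sample complexities, up to factors $d^{o(1)}$, are as follows.

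| | $0\le a\le 1/2$ | $1/2<a<1$ |
|---|---|---|
| Step sizes at most $2/\hat\sigma_1$, or ridge regression | $d^{(1-a)\ell}$ | $d^{(1-a)\ell}$ |
| Step sizes at most $(2+\delta)/\hat\sigma_1$ | $d^{(1-2a)\ell}$ | $1$ |
| Best estimator in the span | $d^{(1-2a)\ell}$ | $1$ |

Large learning rates thus act as if the covariance of the data had been squared. The curse of dimensionality ends at $a=1/2$ instead of $a=1$.

**Remark (The training loss must be large).** When $\mathcal N_2\ll n\ll\mathcal N_1$, every successful estimator in the span has training loss at least of order $\mathcal N_1/n$ (Theorem 4). It fits the sample much worse than the zero function does, so no descent method can reach it.

**Summary of contributions.** The first contribution is a general risk bound for large learning rates, together with lower bounds for stable schedules and for the whole span (Section 3). The second is the exact sample complexity exponent of every monomial of bounded degree under power-law anisotropy (Theorem 5). The third consists of two separations that do not depend on the scale of the predictor. One holds over all inner-product kernels (Theorem 7). The other concerns classification, in the step size range of Beugnot et al. (Proposition 8).

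## 2 Related Work

**Large learning rates in convex problems.** Nakkiran (2020) gave a two-dimensional problem on which annealing helps. Wu et al. (2021) and Beugnot et al. (2022) described how the step size orients the error within a level set of the training loss. These works do not give a gap in sample complexity. The schedule used here, unstable first and stable afterwards, is of the type sketched in the discussion of annealing by Beugnot et al.

**Kernel methods in high dimension.** Classical analyses require $n$ to exceed $\mathcal N_1$ or a larger quantity (Caponnetto and De Vito, 2007). This remains so when the variance is expressed through $\mathcal N_2$ (Hsu et al., 2014). On isotropic data, and more generally under a spectral gap assumption, ridge regression is optimal among kernel methods (Ghorbani et al., 2021; Mei et al., 2022). We follow their method of splitting the kernel matrix into a low-rank part and a multiple of the identity.

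On anisotropic data with covariance $\Sigma$, the degree learned by ridge regression is governed by $\operatorname{tr}\Sigma/\|\Sigma\|$ (Ghorbani et al., 2020; Donhauser et al., 2021). For power laws, Rizzi et al. (2026) obtain sharp asymptotics, with a dimension-free regime for $a>1$. We show that these thresholds are not limits of the kernel itself.

**Removing self-induced regularization.** In linear regression, many weak directions act as a ridge penalty, and undoing it can help. This underlies negative ridge penalties (Kobak et al., 2020; Tsigler and Bartlett, 2023) and de-floored principal component regression (Zhao, 2026). It also explains the example of Wu et al. (2025) in which SGD beats gradient descent. In a stylized linear model, Ranade and Sahai (2026) study predictors that misfit the sample yet generalize, and obtain one from a single large step. El Karoui and Wu (2016) delete the diagonal of a kernel matrix to resist input noise.

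The filter that we analyze is early-stopped gradient descent with a negative ridge penalty, and this idea is not claimed as new. What is new is its exact realization by positive step sizes and convex averaging, its analysis for nonlinear kernels down to $n\approx\mathcal N_2$, and the resulting sharp separations.

## 3 Main Result

### 3.1 Settings and notations

Let $\rho$ be the law of $x$. We assume that $k$ is bounded and that
$$k(x,x')=\sum_j\sigma_j\psi_j(x)\psi_j(x')$$
pointwise, with $\sigma_1\ge\sigma_2\ge\dots\ge0$ and $(\psi_j)$ orthonormal in $L^2(\rho)$. Let $T$ be the integral operator of $k$. Let $\Pi_\lambda$ be the projection onto the $\psi_j$ with $\sigma_j\le\lambda$, and $k_\lambda$ the corresponding part of $k$. We write $\|\cdot\|$ for the $L^2(\rho)$ norm and for operator norms. The symbols $C$ and $\lesssim$ refer to absolute constants.

**Gradient descent updates.** Equip $\mathbb R^n$ with $\langle u,v\rangle_n=\frac1n\sum_i u_iv_i$. For a function $f$, $\|f\|_n$ is the norm of $(f(x_i))_i$. Let $\hat K=(k(x_i,x_j)/n)_{ij}$, with eigenvalues $\hat\sigma_1\ge\dots\ge\hat\sigma_n$. Put
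$$f_v=\frac1n\sum_iv_ik(x_i,\cdot),\qquad \mathcal H_n=\{f_v:v\in\mathbb R^n\}.$$
Gradient descent with steps $(\eta_t)$ gives $\theta_t=f_{v_t}$, where
$$v_t=p_t(\hat K)y,\qquad 1-\nu\, p_t(\nu)=\prod_{r<t}(1-\eta_r\nu).\tag{1}$$
An *averaged iterate* is any convex combination of the $\theta_t$. In the lower bounds, the steps and the weights may depend on the data and on $f^*$.

**Assumption 1 (Regularity at level $\lambda$).** The numbers $\lambda\in(0,\sigma_1]$, $N\ge1$ and $\tau\ge0$ satisfy, for all $x$,
$$\sum_j\min(1,\sigma_j/\lambda)^2\psi_j(x)^2\le N,\qquad |k_\lambda(x,x)-\tau|\le\lambda N,\qquad \|k_\lambda\|_{L^8(\rho\otimes\rho)}\le\lambda\sqrt N .$$

For invariant kernels on spheres, tori, hypercubes and their products, with uniform inputs, $\sum\psi_j(x)^2$ is constant over each eigenspace. The first two conditions then hold with $N=\mathcal N_2(\lambda)$ and $\tau=k_\lambda(x,x)$. If moreover $\|k_\lambda\|_{L^8}\le A\|k_\lambda\|_{L^2}$, all three hold with $N=A^2\mathcal N_2(\lambda)$.

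**The schedule.** Let $C_1$ be the absolute constant fixed in Appendix A.2, and set
$$c=\frac1{C_1\sigma_1},\qquad m=\Big\lceil\frac1{c\lambda}\Big\rceil,\qquad b=\frac\tau n,\qquad \eta_s=\frac c{1+bc}.$$
The polynomial
$$Q(u)=\big((1+bc)u\big)^m-bc\sum_{j<m}\big((1+bc)u\big)^j$$
has $Q(0)\le0$ and $Q(1)=1$, so it has a root $u_0\in[0,1)$. Define
$$\eta_b=\frac{\eta_s}{1-u_0},\qquad \sum_{j<m}w_ju^j=\frac{(1-u_0)Q(u)}{u-u_0}.$$
Lemma 10 shows that the $w_j$ are nonnegative and sum to one. The algorithm takes one step of size $\eta_b$, then $m-1$ steps of size $\eta_s$, and returns $\bar\theta=\sum_{j<m}w_j\theta_{j+1}$. The steps and weights do not depend on the sample.

### 3.2 The Main Theorem

**Theorem 2 (Benefit of a large learning rate).** *Under Assumption 1, let $n\ge3$ and $n\ge CN\log n$. There is an event $\Omega$, depending only on the inputs and of probability at least $1-C/n$, on which $\eta_s\le1/\hat\sigma_1$, and*
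$$\mathbb E\big[1_\Omega R(\bar\theta)\big]\le C\Big(\|\lambda(T+\lambda)^{-1}f^*\|^2+\frac Nn\Big).$$

If $\tau=0$, then $\eta_b=\eta_s$ and $\bar\theta=\theta_m$, which is ordinary early stopping. Assumption 1 then forces $N\ge\mathcal N_1(\lambda)/2$. The large step is what permits $\tau>0$.

The step $\eta_b$ can be enormous. When $b$ dominates $\sigma_1$, it can be replaced by steps that are barely unstable.

**Proposition 3 (Barely unstable steps suffice).** *In the setting of Theorem 2, let $b>0$ and $\delta\in(0,1]$, and suppose that*
$$\Delta:=\frac{m^2\log(1+bc)}{\delta\, bc}\le \frac1C .$$
*The first step can be replaced by $L\lesssim m\log(1+bc)/\delta$ steps of one deterministic size $\eta'$. On $\Omega$, we have $\eta'\le(2+\delta)/\hat\sigma_1$, and the output moves by at most $C\Delta$ in $L^2(\rho)$.*

**Theorem 4 (Lower bounds).** *Let $p\in\{1,2\}$, $\lambda>0$ and $0\le\omega_j\le\min(1,\sigma_j/\lambda)^p$. Suppose that $\kappa=\sum_j\omega_j\psi_j\otimes\psi_j$ has constant diagonal $D$, and that $\|\kappa\|_{L^8}\le A\sqrt D$ with $A\ge1$. Let $n\ge3$ and $CA^2n\log n\le D$. There is an event $\Omega$ of probability at least $1-C/n$ with the following properties.*

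*(a) If $p=1$, then on $\Omega$ every $f\in\mathcal H_n$ satisfies*
$$\|\Pi_\lambda f\|^2\le\frac{2n}D\|f\|_n^2 .$$
*In particular, $\|\Pi_\lambda\theta\|^2\le 8n/D$ for every averaged iterate of a stable schedule, and for every ridge estimator with nonnegative penalty.*

*(b) If $p=2$, then for every fixed $g=\Pi_\lambda g$,*
$$\mathbb E\Big[1_\Omega\sup_{f\in\mathcal H_n,\ \|f\|\le1}\langle f,g\rangle^2\Big]\le\frac{2n}D\|g\|^2 .$$

The largest choice of weights gives $D=\mathcal N_p(\lambda)$, which is the statement of Theorem 1. Smaller weights allow us to discard irregular parts of the spectrum.

### 3.3 Discussion

**Why $\mathcal N_2$ appears.** The functions $k(x_i,\cdot)$ are random features for the operator $T^2$. The approximation power of their span is therefore tied to the effective dimension of $T^2$, as in Rudi and Rosasco (2017). Theorem 2 says that gradient descent on the ordinary training loss can use all of this power.

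**Limits of the result.** The schedule uses the population quantities $\sigma_1$ and $\tau$, and it returns a weighted average rather than the last iterate. Intermediate iterates can be exponentially large, and we assume exact arithmetic. The claim is statistical: to compute $\bar\theta$, one would rather iterate $v\leftarrow v+c(y-(\hat K-b)v)$.

### 3.4 Sketch of proof for the main result

The eigenvalues below $\lambda$ contribute to $\hat K$ a multiple $b$ of the identity, plus a fluctuation. The mean $b$ is proportional to their sum, while the fluctuation depends on the sum of their squares.

A stable schedule keeps the predictions on the sample bounded, so it cannot overcome the penalty $b$. The schedule above reproduces exactly gradient descent with $\hat K-b$ in place of $\hat K$. It is then limited only by the fluctuation, which is $O(\lambda)$ once $n\gtrsim N\log n$.

## 4 Comparison with Results in High-Dimensional Kernel Regression

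### 4.1 Background on inner-product kernels

Let $z$ be uniform on $\{\pm1\}^d$ and $x_j=\sqrt{s_j}\,z_j$, with $1=s_1\ge\dots\ge s_d>0$. By an *inner-product kernel* we mean $k(x,x')=h(\langle x,x'\rangle)$, where $h$ is a power series with nonnegative coefficients and $h(\sum_j s_j)<\infty$.

Since $|x|$ is constant, this class contains the Gaussian, Laplace and Matérn kernels of any bandwidth, and fully connected neural tangent kernels of any depth (Schoenberg, 1942). The kernel may depend on $d$, $n$ and $f^*$, but not on the sample.

The eigenfunctions are the monomials $\chi_S=\prod_{i\in S}z_i$, with eigenvalues
$$\sigma_S=\mathbb E\Big[h\Big(\sum_js_jz_j\Big)\chi_S(z)\Big].$$
Write $\hat f(S)=\langle f,\chi_S\rangle$, and define
$$n_\alpha(S)=\prod_{i\in S}d^{1-\alpha}i^{\alpha},\qquad \mathcal B_\alpha(t)=\sum_{S:\ n_\alpha(S)>t}\hat f^*(S)^2 .$$

### 4.2 Sample complexity on both sides of the stability threshold

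**Theorem 5 (Large learning rates double the decay exponent).** *Fix $a\in[0,1)$, $\ell\ge1$, $\varepsilon>0$ and $\delta\in(0,1]$. Let $s_j=j^{-a}$ and $\bar a=\min(2a,1)$. Let $d,n\to\infty$ with $n\le d^{O(1)}$, and let $f^*$ have degree at most $\ell$. In each statement, $\Omega$ is an event of probability $1-o(1)$.*

1. *For any inner-product kernel, on $\Omega$, every averaged iterate of every stable schedule has $R(\theta)\ge\mathcal B_a(nd^{\varepsilon})-o(1)$. So does every ridge estimator.*
2. *With a Gaussian kernel, a constant step size that is stable on $\Omega$ achieves $\mathbb E[1_\Omega R(\theta_m)]\le C\mathcal B_a(nd^{-\varepsilon})+o(1)$.*
3. *With a Gaussian kernel, a schedule of $O(nd/\delta)$ steps achieves $\mathbb E[1_\Omega R(\bar\theta)]\le C\mathcal B_{\bar a}(nd^{-\varepsilon})+o(1)$. It uses two step sizes, both at most $(2+\delta)/\hat\sigma_1$ on $\Omega$.*
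4. *For any inner-product kernel, on $\Omega$, every $f\in\mathcal H_n$ has $R(f)\ge\mathcal B_{\bar a}(nd^{\varepsilon})-o(1)$.*

*In 2 and 3, the bandwidth, the steps and the weights depend only on $(n,d,a,\delta)$.*

The monomial $\chi_S$ therefore needs $n_a(S)$ samples below the stability threshold and $n_{\bar a}(S)$ samples just above it. For $a>1/2$, the dependence on $d$ disappears entirely.

**Corollary 6 (Dimension-free learning).** *Let $s_j=j^{-a}$ with $a>1/2$, and let $f^*$ depend only on $z_1,\dots,z_\ell$. For every $d\ge\ell$ and $n\ge C$, the estimator of Theorem 2 with a suitable Gaussian kernel satisfies $\mathbb E[1_\Omega R(\bar\theta)]\le C_{a,\ell}\,n^{-1/2}$.*

### 4.3 Separations that do not depend on scale

For a single monomial, part of the gain above could also be obtained by multiplying a small-step estimator by a large number. This is no longer possible when the target mixes degrees.

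**Theorem 7 (Rescaling does not replace a large learning rate).** *Fix $a\in(0,1/2)$, an even $\ell\ge4$ and $\varepsilon>0$. Let $s_j=j^{-a}$ and $y=f^*(x)=\frac12(z_1z_2+z_1\cdots z_\ell)$. Let $d,n\to\infty$ with $n\le d^{(1-a)\ell-\varepsilon}$. For any inner-product kernel, with probability $1-o(1)$, every averaged iterate $\theta$ of every schedule with steps in $[0,1/\hat\sigma_1]$ satisfies*
$$\inf_{t\in\mathbb R}\|t\theta-f^*\|\ge\frac1{10}.$$

By Theorem 5, large learning rates learn this target from $d^{(1-2a)\ell+\varepsilon}$ samples.

Classification ignores scale altogether. For this reason a benefit appears already in the stable range considered by Beugnot et al. The next result is for one fixed kernel.

**Proposition 8 (Benefit for a classification task).** *Let $x=(z,d^{-1/3}\xi)$, with $(z,\xi)$ uniform on $\{\pm1\}^7\times\{\pm1\}^d$. Let $y$ be the majority of $(z_1,\ z_2z_3z_4,\ z_5z_6z_7)$, and let $k(x,x')=2^{-|x-x'|^2/2}$. For an absolute $c_0>0$, assume $n\le e^{c_0d^{1/3}}$ and put $\pi=Ce^{-c_0\min(n,\,d^{1/3})}$.*

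1. *The smallest test error of $\operatorname{sign}\theta_t$, over all $t\ge1$ and all schedules with steps in $(0,2/(\hat\sigma_1+\hat\sigma_n)]$, has expectation at least $1/4-\pi$.*
2. *There is a deterministic $\eta$ for which two steps of size $\eta$ give expected test error at most $\pi$. With probability at least $1-\pi$, it satisfies $2/(\hat\sigma_1+\hat\sigma_n)<\eta<2/\hat\sigma_1$.*

Here the classes are balanced, noiseless and at distance at least $2$ from each other.

## 5 Conclusion

The learning rate determines which effective dimension governs a kernel method. Stable steps are limited by $\mathcal N_1$, while unstable steps reach $\mathcal N_2$, which is the limit imposed by the representer theorem. On anisotropic data this changes the exponent of the sample complexity, and it can remove the dependence on the dimension. It remains open to choose the schedule from the data, and to extend the sharp exponents to inputs of nonconstant norm.

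## Overview of the appendix

- Appendix A proves Theorem 2, Proposition 3 and Theorem 4.
- Appendix B proves Theorem 5, Corollary 6 and Theorem 7.
- Appendix C proves Proposition 8.

## A Proof of main result

### A.1 Concentration of the kernel matrix

We use the moment form of Rudelson's (1999) inequality. Let $n\ge3$ and $r=\log n$. Consider at most $n$ independent random vectors $v_i$ in a Hilbert space, and set $W=\sum_iv_i\otimes v_i$ and $M=\big\|\max_i\|v_i\|^2\big\|_{L^r}$. Then
$$\big\|\,\|W-\mathbb EW\|\,\big\|_{L^r}\lesssim\sqrt{rM\|\mathbb EW\|}+rM,\qquad\text{hence}\qquad\big\|\,\|W\|\,\big\|_{L^r}\lesssim\|\mathbb EW\|+rM.\tag{2}$$
The ambient dimension does not enter. Indeed, after symmetrization, the noncommutative Khintchine inequality is applied in the span of the $v_i$, which has dimension at most $n$.

By Markov's inequality, a random variable exceeds $e$ times its $L^r$ norm with probability at most $1/n$.

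**Lemma 9 (Off-diagonal part).** *Let $\kappa$ be a symmetric kernel whose integral operator has norm at most $\lambda$. Assume $\sup_x\|\kappa(x,\cdot)\|\le\lambda\sqrt N$ and $\|\kappa\|_{L^8}\le\lambda\sqrt N$. With probability at least $1-C/n$, the matrix $O=(\kappa(x_i,x_j)1_{i\ne j})$ satisfies*
$$\|O\|\lesssim\lambda\big(n+\sqrt{nN\log n}\big).$$

*Proof.* We may take $\lambda=1$.

**Truncation.** Let $t=\sqrt{nN/\log n}$ and $\kappa'=\kappa1_{|\kappa|\le t}$. The matrix $O'$ built from $\kappa'$ equals $O$, except with probability at most $n^2(\log n/n)^4\lesssim1/n$. For every $x$, $\int|\kappa-\kappa'|(x,\cdot)\,d\rho\le N/t$. By Schur's test, the operator $T'$ of $\kappa'$ has norm at most $1+\sqrt{N\log n/n}$.

**Decoupling.** For a uniformly random subset $I\subseteq[n]$ we have $O'=4\,\mathbb E_IO'_{I,I^c}$, where the block is padded with zeros. It is therefore enough to bound the $L^r$ norm of $\|O'_{I,I^c}\|^2$ for each fixed $I$.

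**Bound on a block.** Given $(x_j)_{j\notin I}$, the rows $v_i$ of the block are independent. Their second moment matrix has the same norm as
$$W'=\sum_{j\notin I}\kappa'(x_j,\cdot)^{\otimes2}.$$
By (2), $\|W'\|$ has $L^r$ norm $\lesssim n\|T'\|^2+rN\lesssim n+N\log n$.

Next, apply (2) in dimension one, given $x_i$. It shows that $\|v_i\|^2$ has $L^r$ norm $\lesssim nN+rt^2\lesssim nN$. Taking the maximum over $i$ costs a factor $n^{1/r}=e$.

Finally, apply (2) to the rows, given $(x_j)_{j\notin I}$, and then integrate over these points. The $L^r$ norm of $\|O'_{I,I^c}\|^2$ is $\lesssim n(n+N\log n)+rnN$. ∎

### A.2 An upper bound for the estimator with a large learning rate

Let
$$P(\mu)=c\sum_{j<m}(1-c\mu)^j,\qquad Z(\mu)=1-\mu P(\mu)=(1-c\mu)^m,\qquad H=\hat K-b .$$

**Lemma 10 (The schedule shifts the spectrum).** *The weights $w_j$ are nonnegative and sum to one, and $\bar\theta=f_{P(H)y}$.*

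*Proof.* The weights sum to $Q(1)=1$. If $b=0$, then $Q(u)=u^m$ and $w_{m-1}=1$.

If $b>0$, then $u_0>0$, and the coefficients $Q_j$ of $Q$ are negative for $j<m$. Comparing coefficients gives $u_0w_j=w_{j-1}-(1-u_0)Q_j$, with $w_{-1}=0$. So $w_j>0$ by induction.

Now put $u=1-\eta_s\nu$. Then $1-\eta_b\nu=(u-u_0)/(1-u_0)$ and $(1+bc)u=1-c(\nu-b)$. Therefore
$$\sum_{j<m}w_j(1-\eta_b\nu)(1-\eta_s\nu)^j=Q(u)=Z(\nu-b)-bP(\nu-b)=1-\nu P(\nu-b).\tag{3}$$
By (1), this is the polynomial identity $\sum_jw_jp_{j+1}(\nu)=P(\nu-b)$. ∎

**Proof of Theorem 2.**

**The event $\Omega$.** Let $J=\{j:\sigma_j>\lambda\}$. Integrating the first condition of Assumption 1 gives $|J|\le N$. Let $\Psi:\mathbb R^J\to(\mathbb R^n,\|\cdot\|_n)$ have columns $(\psi_j(x_i))_i$, and set
$$\Gamma=\operatorname{diag}(\sigma_j)_{j\in J},\qquad G=\Psi^*\Psi,\qquad B=\Psi\Gamma\Psi^*,\qquad E=H-B .$$
Thus $E$ is the matrix of $k_\lambda/n$, minus $b$ times the identity. For an absolute constant $C_0$, with probability at least $1-C/n$,
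$$\tfrac12\preceq G\preceq\tfrac32,\qquad\|E\|\le C_0\lambda,\qquad\|\Pi_\lambda f_v\|\le C_0\lambda\|v\|_n\ \text{ for all }v.\tag{4}$$

The first bound is (2) for the vectors $(\psi_j(x_i))_{j\in J}$, whose squared norms are at most $N$. The second follows from Lemma 9 for $k_\lambda$, because the diagonal entries of $E$ are at most $\lambda N/n$ in absolute value. The third is (2) for the vectors $k_\lambda(x_i,\cdot)$. These have squared norm at most $\lambda^2N$ and second moment of norm at most $\lambda^2$.

Let $\Omega$ be the event (4), and take $C_1=C_0+3/2$. On $\Omega$, the spectrum of $H$ lies in $[-C_0\lambda,1/c]$. In particular $\hat\sigma_1\le b+1/c=1/\eta_s$. Since $1/\lambda\le cm\le2/\lambda$, on this interval
$$|Z(\mu)|\lesssim1,\qquad|\mu P(\mu)|\lesssim1,\qquad|P(\mu)|\lesssim1/\lambda,\qquad|\mu Z(\mu)|\lesssim\lambda.\tag{5}$$

**From the sample to the population.** The coefficients of $f_v$ on $J$ are $\Gamma\Psi^*v$. By (4), for all $v$ and all $\alpha\in\mathbb R^J$,
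$$\Big\|f_v-\sum_{j\in J}\alpha_j\psi_j\Big\|\lesssim\|Bv-\Psi\alpha\|_n+\lambda\|v\|_n.\tag{6}$$
Take $\alpha=0$ and use $B=H-E$ with (5). This shows that the operator $\mathcal L:u\mapsto f_{P(H)u}$ has norm $\lesssim1$.

Write $f^*=\sum_{j\in J}\alpha_j\psi_j+g$, with $g$ orthogonal to these $\psi_j$. Then $y=\Psi\alpha+(g(x_i))_i+\epsilon$, where $\epsilon$ is the label noise. We apply $\mathcal L$ to each of the three terms.

**Bound on the bias.** Let $u=\Psi G^{-1}\Gamma^{-1}\alpha$. Then $Bu=\Psi\alpha$ and $\|u\|_n^2\le2|\Gamma^{-1}\alpha|^2$. The vector $v=P(H)\Psi\alpha=P(H)(H-E)u$ has $\|v\|_n\lesssim\|u\|_n$. Moreover
$$Bv-\Psi\alpha=-Z(H)(H-E)u-Ev ,$$
which has norm $\lesssim\lambda\|u\|_n$ by (5). By (6),
$$\Big\|\mathcal L\Psi\alpha-\sum_{j\in J}\alpha_j\psi_j\Big\|^2\lesssim\lambda^2|\Gamma^{-1}\alpha|^2 .$$
Also $\mathbb E[1_\Omega\|\mathcal Lg\|^2]\lesssim\mathbb E\|g\|_n^2=\|g\|^2$. Since $\min(1,\lambda/\sigma)\le2\lambda/(\sigma+\lambda)$, we have
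$$\lambda^2|\Gamma^{-1}\alpha|^2+\|g\|^2\le4\|\lambda(T+\lambda)^{-1}f^*\|^2 .$$

**Bound on the variance.** Given the inputs, the $\epsilon_i$ are independent and centered, with variance at most $1$. The conditional mean of $\|\mathcal L\epsilon\|^2$ is therefore at most $\|\mathcal L\|_{\rm HS}^2/n$.

The part of $\mathcal L$ on $J$ has rank at most $N$ and bounded norm. The map $v\mapsto\Pi_\lambda f_v$ has squared Hilbert–Schmidt norm $\frac1n\sum_i\|k_\lambda(x_i,\cdot)\|^2\le\lambda^2N$, and $\|P(H)\|\lesssim1/\lambda$. Hence $\|\mathcal L\|_{\rm HS}^2\lesssim N$. ∎

**Proof of Proposition 3.** The hypothesis implies that $bc\ge5/\delta$. Put $M=\eta_bb-1$. At $\nu=b$, identity (3) reads
$$M\sum_jw_j(1+bc)^{-j}=bcm-1 ,$$
so $M\ge1$. On $[0,1]$ we have $Q'\le m(1+bc)^m$, and $Q(1)-Q(u_0)=1$. It follows that $M\le1/(1-u_0)\le m(1+bc)^m$.

Let $L$ be the least odd positive integer with $M^{1/L}\le1+\delta/2$, and let $\eta'=(1+M^{1/L})/b$. Then $L$ obeys the stated bound, and $(1-\eta'b)^L=1-\eta_bb$. On $\Omega$,
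$$\eta'\hat\sigma_1\le(2+\delta/2)\big(1+1/(bc)\big)\le2+\delta .$$

The replacement multiplies (3) by $\varphi(\nu)=(1-\eta'\nu)^L/(1-\eta_b\nu)$, and $\varphi(b)=1$. On the spectrum of $\hat K$ we have $|\nu-b|\le1/c$. Since $\eta'b\ge2$, $\eta_bb\ge2$ and $L/(bc)\lesssim\Delta$ is small, we get $|\varphi-1|\lesssim L/(bc)$ there.

By (5), the value of (3) is $\lesssim bcm$ in absolute value, and $\nu\ge b/2$. So the coefficient vector changes by $\lesssim cmL/(bc)$ in $\|\cdot\|_n$. By (6), $\|f_v\|\lesssim\|v\|_n/c$. The output thus moves by $\lesssim mL/(bc)\lesssim\Delta$. ∎

### A.3 Lower bounds for stable learning rates and for the span

**Proof of Theorem 4.** The operator of $\kappa$ has norm at most $1$, and $\|\kappa(x,\cdot)\|^2\le D$. Apply Lemma 9 with $\lambda=1$ and $N=A^2D$. On an event $\Omega$ of the stated probability, the off-diagonal part of $(\kappa(x_i,x_j))$ has norm at most $D/2$. Since $\sigma_j^p\ge\lambda^p\omega_j$,
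$$K^{(p)}:=\Big(\sum_j\sigma_j^p\psi_j(x_i)\psi_j(x_{i'})\Big)_{ii'}\succeq\frac{\lambda^pD}2 .$$
Let $f=\sum_i\beta_ik(x_i,\cdot)$.

(a) We have
$$\|\Pi_\lambda f\|^2\le\lambda\,\beta^\top K^{(1)}\beta\le\frac2D|K^{(1)}\beta|^2=\frac{2n}D\|f\|_n^2 .$$
For a stable schedule, (1) gives $\|\theta_t-y\|_n\le\|y\|_n\le1$, so $\|\theta_t\|_n\le2$. The same holds for convex combinations and for ridge estimators.

(b) We have $\|f\|^2=\beta^\top K^{(2)}\beta\ge\lambda^2D|\beta|^2/2$, and
$$\langle f,g\rangle^2=\Big(\sum_i\beta_i\,Tg(x_i)\Big)^2\le n|\beta|^2\|Tg\|_n^2 .$$
It remains to use $\mathbb E\|Tg\|_n^2\le\lambda^2\|g\|^2$. ∎

## B Inner-product kernels on the anisotropic hypercube

We use Bonami's inequality (O'Donnell, 2014, Chapter 9):
$$\|f\|_{L^8}^2\le\sum_S7^{|S|}\hat f(S)^2 .$$
It applies to any kernel $\sum_S\omega_S\chi_S(z)\chi_S(z')$, which is a function of the uniform vector $(z_jz_j')_j$. Such a kernel has constant diagonal $\sum_S\omega_S$. If $0\le\omega_S\le1$ and $\omega$ is supported on sets of size at most $\ell$, the moment condition of Theorem 4 holds with $A=7^{\ell/2}$.

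### B.1 Spectral estimates

**Lemma 11 (All inner-product kernels).** *Let $D_p(i)=\sum_j\min(1,s_j/s_i)^p$.*

1. *For distinct $i,j\notin U$, we have $\sigma_{U\cup\{i,j\}}\le\sigma_U$ and $\sigma_{U\cup\{j\}}\ge\min(1,s_j/s_i)\,\sigma_{U\cup\{i\}}$.*
2. *Let $|S|=\ell\ge1$ and $p\in\{1,2\}$. There are weights $\omega_U\in[0,1]$ on the sets of size $\ell$ such that*
$$\sigma_U^p\ge\omega_U\sigma_S^p,\qquad\sum_U\omega_U\ge(2\ell)^{-\ell}\prod_{i\in S}D_p(i).$$

*Proof.* For the first claim, it suffices by linearity to take $h(t)=t^r/r!$. Then $\sigma_S$ is the coefficient of $\gamma^r$ in
$$\prod_{i\in S}\sinh(\gamma s_i)\prod_{i\notin S}\cosh(\gamma s_i).$$
Every factor has nonnegative coefficients, so we only need to compare the factors of $i$ and $j$.

The first inequality holds because $\cosh(\gamma s_i)\cosh(\gamma s_j)-\sinh(\gamma s_i)\sinh(\gamma s_j)=\cosh(\gamma(s_i-s_j))$ has nonnegative coefficients.

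For the second, put $X=s_i+s_j$ and $Y=s_i-s_j$. For odd $e$, the coefficient of $\gamma^e$ in $\sinh(\gamma s_j)\cosh(\gamma s_i)$, divided by that in $\sinh(\gamma s_i)\cosh(\gamma s_j)$, is $(X^e-Y^e)/(X^e+Y^e)$. This ratio is at least $1$ if $Y\le0$. Otherwise it is at least $(X-Y)/(X+Y)=s_j/s_i$.

For the second claim, write $S=\{i_1,\dots,i_\ell\}$. Deal the elements of $[d]\setminus S$, in increasing order, cyclically into classes $I_1,\dots,I_\ell$. For $U=\{j_1,\dots,j_\ell\}$ with $j_r\in I_r\cup\{i_r\}$, set
$$\omega_U=\prod_r\min(1,s_{j_r}/s_{i_r})^p,$$
and set all other weights to zero. Exchanging one element at a time gives $\sigma_U^p\ge\omega_U\sigma_S^p$.

The total weight is $\prod_r\big(1+\sum_{j\in I_r}\min(1,s_j/s_{i_r})^p\big)$. The summands are nonincreasing in $j$ and at most $1$, so the sum over $I_r$ is at least $(D_p(i_r)-2\ell)/\ell$. The $r$-th factor is therefore at least $\max(1,D_p(i_r)/\ell-1)\ge D_p(i_r)/(2\ell)$. ∎

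For $s_j=j^{-a}$, each summand of $D_p(i)$ is at least $(i/d)^{pa}$, and the first $i$ summands equal $1$. Hence
$$\prod_{i\in S}D_1(i)\ge n_a(S),\qquad\prod_{i\in S}D_2(i)\ge n_{\bar a}(S).\tag{7}$$

**Lemma 12 (The Gaussian kernel).** *Let $q\in[1,2]$, $\gamma=1/\|s\|_q$ and $k(x,x')=e^{-\gamma|x-x'|^2/2}$. The top eigenvalue is $\sigma_\emptyset$, and it lies in $[e^{-\gamma\|s\|_1},e^{-\gamma\|s\|_1/2}]$.*

*For $\Lambda\ge1$, Assumption 1 holds with $\lambda=\sigma_\emptyset\Lambda^{-1/q}$, $N=e^7\Lambda$ and $\tau=k_\lambda(x,x)$. If $q=1$, it also holds with $\tau=0$. Moreover,*
$$\|\lambda(T+\lambda)^{-1}f^*\|^2\le\sum_S\hat f^*(S)^2\min\Big(1,\frac{m_q(S)}\Lambda\Big)^{2/q},\qquad m_q(S)=\prod_{i\in S}\frac{2\|s\|_q^q}{s_i^q}.$$

*Proof.* With $t_j=\tanh(\gamma s_j)$, we have
$$k=\sigma_\emptyset\prod_j(1+t_jz_jz_j'),\qquad\sigma_\emptyset=\prod_je^{-\gamma s_j}\cosh(\gamma s_j).$$
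The bounds on $\sigma_\emptyset$ follow from $\gamma s_j\le1$. We have $\sigma_S=\sigma_\emptyset\prod_{j\in S}t_j$ and $\sum_jt_j^q\le1$, so
$$\sum_S7^{|S|}(\sigma_S/\lambda)^q=\Lambda\prod_j(1+7t_j^q)\le e^7\Lambda .$$
Since $\min(1,u)^2\le u^q$, this gives the first condition of Assumption 1. With Bonami's inequality it gives the third. The second holds because $k_\lambda(x,x)$ is constant. For $q=1$, the display also gives $k_\lambda(x,x)\le\lambda N$.

Finally, $(\tanh u)^q\ge u^q/2$ on $[0,1]$. Hence $(\lambda/\sigma_S)^q\le m_q(S)/\Lambda$, which yields the last claim. ∎

### B.2 Proofs of Theorem 5 and Corollary 6

**Statements 1 and 4.** Take $(p,\alpha)=(1,a)$ for statement 1, and $(p,\alpha)=(2,\bar a)$ for statement 4. Let
$$\mathcal U=\{S:|S|\le\ell,\ n_\alpha(S)>nd^\varepsilon\},$$
and let $g$ be the projection of $f^*$ on these monomials. Then $\|g\|^2=\mathcal B_\alpha(nd^\varepsilon)$, and for every $f$,
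$$R(f)\ge\|g\|^2-2\langle f,g\rangle .$$
We may assume that $\mathcal U$ is nonempty. Let $\lambda=\max_{S\in\mathcal U}\sigma_S$. If $\lambda=0$, then $g$ is orthogonal to $\mathcal H_n$ and we are done.

Otherwise, apply Lemma 11 and (7) to a maximizing set. This gives weights for Theorem 4 with $D\ge c_\ell\,nd^\varepsilon$, and we have $g=\Pi_\lambda g$. Part (a) gives $\langle\theta,g\rangle=o(1)$ for all the estimators in statement 1.

By part (b) and Markov's inequality, with probability $1-o(1)$, $\langle f,g\rangle=o(1)$ uniformly over $f\in\mathcal H_n$ with $\|f\|\le2$. If $\|f\|>2$, then $R(f)\ge1\ge\|g\|^2$. This proves statement 4.

**Statements 2 and 3.** For statement 2, take $q=1$ and $\tau=0$. For statement 3, take $q=\min(2,1/a)$, so that $aq=\bar a$, and $\tau=k_\lambda(x,x)$. In both cases $\|s\|_q^q\le d^{1-aq}(1+\log d)$. Hence, for $|S|\le\ell$,
$$m_q(S)\le(2+2\log d)^\ell\, n_{aq}(S).$$
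Theorem 2 and Lemma 12, with $\Lambda=n/\log^2n$, give both risk bounds.

It remains to check the hypothesis of Proposition 3 for statement 3. Here $q>1$, and
$$d^{1-1/q}/(1+\log d)\le\gamma\|s\|_1\le d .$$
So $\sigma_\emptyset$ is smaller than any inverse polynomial in $d$, and $\tau\ge1-N\sigma_\emptyset\ge1/2$. Therefore $bc\gtrsim1/(n\sigma_\emptyset)$ is superpolynomial, while $m\lesssim n$ and $\log(1+bc)\lesssim d$. It follows that $\Delta=o(1)$ and $L\lesssim nd/\delta$. ∎

For Corollary 6, take $q=2$ and $\Lambda=\sqrt n$. Since $\|s\|_2^2\le\sum_{j\ge1}j^{-2a}<\infty$, we have $m_2(S)\le C_{a,\ell}$ for all $S\subseteq[\ell]$. Both terms in Theorem 2 are then at most $C_{a,\ell}\,n^{-1/2}$. ∎

### B.3 Proof of Theorem 7

In this proof, constants may depend on $a$ and $\ell$. Let $S=[\ell]$ and $S_0=\{1,2\}$. By Lemma 11, $\sigma_S\le\sigma_{S_0}$. We may assume $\sigma_S>0$, since otherwise $\chi_S$ is orthogonal to $\mathcal H_n$.

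**Case 1: $\sigma_S\ge\sigma_{S_0}/2$.** We show that the whole span fails.

Let $h_e$ be the even part of $h$, and put $W=\sum_{j\ge3}s_jz_j$ and $V=\sum_{j\ge3}s_j^2\gtrsim d^{1-2a}$. The function
$$\mathbb E\big[h_e(W+s_1z_1+s_2z_2)\,z_1z_2\mid z_3,\dots,z_d\big]$$
is an even power series in $W$ with nonnegative coefficients. Divided by $\sigma_{S_0}$, it is the density of a probability measure $\mu$. For $U\subseteq\{3,\dots,d\}$ of even size,
$$\mathbb E_\mu\chi_U=\sigma_{S_0\cup U}/\sigma_{S_0}\in[0,1].$$

By Lemma 11, $\sigma_{[4]}\ge\sigma_S$, and hence $\mathbb E_\mu z_jz_{j'}\ge s_js_{j'}/2$ for distinct $j,j'\ge3$. So $\mathbb E_\mu W^2\ge V^2/2$. Jensen's inequality gives $\mathbb E_\mu W^{2L}\ge(V^2/2)^L$ for every integer $L\ge1$.

The polynomial $W^{2L}$ involves only sets of even size at most $2L$. Its $L^2$ norm under the uniform measure is at most $C_LV^L$. By Cauchy–Schwarz,
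$$D:=\sum_{|U|\le2L,\ |U|\text{ even}}(\mathbb E_\mu\chi_U)^2\ge c_LV^{2L}.$$
Fix $L$ so that $D\ge n^2$ for large $d$. Apply Theorem 4(b) with $\lambda=\sigma_{S_0}$, $\omega_{S_0\cup U}=(\mathbb E_\mu\chi_U)^2$ and $g=f^*$. With probability $1-o(1)$, the distance from $f^*$ to $\mathcal H_n$ is $\|f^*\|-o(1)>1/10$.

**Case 2: $\sigma_S<\sigma_{S_0}/2$.** We show that a successful coefficient vector would be nearly proportional to $y$.

Let $\varrho=d^{\varepsilon/2}$. Lemma 11 and (7) give $\mathcal N_1(\sigma_S)\gtrsim nd^\varepsilon$. By continuity, there is $\lambda\ge\sigma_S$ with $\mathcal N_1(\lambda)=n\varrho$. Put $b=\lambda\varrho$. Split $\hat K=\hat K_-+\hat K_+$ according to
$$\sigma_U=\min(\sigma_U,\lambda)+(\sigma_U-\lambda)_+ .$$
The diagonal of $\hat K_-$ equals $b$, so $b\le\hat\sigma_1$. Each estimate below holds with probability $1-o(1)$.

*The matrix $\hat K_-$ is nearly scalar.* By Lemma 9 with $N=7^{2\ell}n\varrho$, the sets with $|U|\le2\ell$ contribute an off-diagonal part of norm $\lesssim\lambda\sqrt{\varrho\log n}=o(b)$.

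For $|U|\in\{2\ell+1,2\ell+2\}$, Lemma 11 and (7) give
$$nb=\sum_{U'}\min(\sigma_{U'},\lambda)\gtrsim d^{2\ell(1-a)}\min(\sigma_U,\lambda).$$
Removing pairs of elements extends this bound to all $|U|>2\ell$. The off-diagonal part due to these sets has expected squared Frobenius norm at most
$$\sum_{|U|>2\ell}\min(\sigma_U,\lambda)^2\lesssim(nb)^2d^{-2\ell(1-a)}=o(b^2).$$
Thus $\|\hat K_--b\|=o(b)$.

*A successful $v$ is nearly an eigenvector.* Suppose that $\|f_v-f^*\|<1/10$. Then $\hat f_v(S)$ and $\hat f_v(S_0)$ lie in $[0.4,0.6]$, and $\|f_v\|\le1$. Since $\hat f_v(U)=\sigma_U\langle v,\chi_U\rangle_n$, we have $\|v\|_n\ge0.4/\lambda$.

The vector $\hat K_+v$ lists the sample values of $\sum_U(1-\lambda/\sigma_U)_+\hat f_v(U)\chi_U$. This function has norm at most $1$ and lies in a fixed span of at most $n\varrho$ monomials. By (2),
$$\|\hat K_+v\|_n\lesssim\sqrt{\varrho\log n}=o(b)\|v\|_n .$$
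Hence $\|(\hat K-b)v\|_n=o(b)\|v\|_n$, uniformly over all such $v$.

*Small steps give the wrong proportions.* Now let $v=t\,p(\hat K)y$, where $p$ is the filter of the averaged iterate. Since all steps are at most $1/\hat\sigma_1$, on $[0,\hat\sigma_1]$ the function $p$ is nonnegative and nonincreasing, and $\nu p(\nu)$ is nondecreasing. These properties give
$$|p(\nu)-p(b)|\le|\nu-b|\,p(\nu)/b .$$
Therefore $\|v-t\,p(b)y\|_n\le\|(\hat K-b)v\|_n/b=o(1)\|v\|_n$.

We also have $\langle y,\chi_U\rangle_n=1/2+o(1)$ for $U\in\{S_0,S\}$. It follows that
$$\frac{\hat f_v(S_0)}{\hat f_v(S)}=(1+o(1))\frac{\sigma_{S_0}}{\sigma_S}\ge2-o(1).$$
The left side is at most $3/2$, which is a contradiction. ∎

## C Low-noise classification tasks

**Proof of Proposition 8.** For two inputs $x,x'$,
$$k(x,x')=\epsilon\,\kappa(z,z')\,2^{d^{-2/3}\langle\xi,\xi'\rangle},\qquad \kappa(z,z')=\prod_{j\le7}\big(1+\tfrac35z_jz_j'\big),\qquad\epsilon=(5/8)^7\,2^{-d^{1/3}} .$$
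Let $T_0$ be the operator of $\kappa$ on $\{\pm1\}^7$. It multiplies monomials of degree $r$ by $(3/5)^r$.

**A good event.** Fix a small absolute constant $\zeta>0$. Let $\mathcal G$ be the event that both of the following hold:

- each of the $128$ values of $z$ has empirical frequency within $\zeta$ of $1/128$;
- $d^{-2/3}|\langle\xi,\xi'\rangle|\le\zeta$ for all pairs among the training points and the test point.

By Hoeffding's inequality, $\mathbb P(\mathcal G^c)\le\pi$ for suitable $c_0$ and $C$. We may also assume $n\ge1/\zeta$ and $n\epsilon\le\zeta$, since otherwise $\pi\ge1$.

Write $\hat K=1/n+\epsilon H$. On $\mathcal G$, the matrix $H$ has nonnegative entries and row sums $1+O(\zeta)$, so $\|H\|<1.1$. For any function $u$ of $z$, the entries of $Hu$ and the test value $f_u(x)/\epsilon$ equal the corresponding values of $T_0u$, up to $O(\zeta\|u\|_\infty)$.

**Margins.** Let $(X_1,X_2,X_3)=(z_1,z_2z_3z_4,z_5z_6z_7)$, so that $2y=X_1+X_2+X_3-X_1X_2X_3$. For a function $\phi$, put $\phi_r=\phi((3/5)^r)$. The quantity $2y\cdot\phi(T_0)y$ takes the three values
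$$\phi_1+2\phi_3-\phi_7,\qquad\phi_1+\phi_7,\qquad-\phi_1+2\phi_3+\phi_7 .$$
The last occurs when $X_2=X_3=-X_1$, which has probability $1/4$. For $\phi(u)=u$, it is below $-0.1$. For $\phi(u)=u(1.1-u)$, all three values exceed $0.1$.

**Large step size.** Take $\eta=2/(1/n+1.1\epsilon)$. On $\mathcal G$, we have $\hat\sigma_1<2/\eta<\hat\sigma_1+\hat\sigma_n$. By (1),
$$v_2=\eta(2-\eta\hat K)y=\eta^2\epsilon\,(1.1-H)y .$$
So $\theta_2(x)$ is a positive multiple of $(T_0(1.1-T_0)y)(z)+O(\zeta)$. It has the correct sign on $\mathcal G$.

**Small step sizes.** On $\mathcal G$, the spectrum of $n\hat K$ lies in $[1-2\zeta,1+2\zeta]$, and $a_r=\eta_r/n$ lies in $(0,1.01]$. Let
$$A=\sum_{r<t}a_r,\qquad q(u)=\prod_{r<t}(1-a_ru).$$
On that interval, $|1-a_ru|\le e^{-a_r/2}$. Hence
$$1-q\ge1-e^{-A/2},\qquad|q'|\le2Ae^{-A/2}\le4(1-e^{-A/2}).$$
By (1), $p_t(\nu)=p_t(1/n)(1+O(\zeta))$ on the spectrum of $\hat K$, and $p_t(1/n)>0$. So $v_t=p_t(1/n)(y+e)$ with $\|e\|_n=O(\zeta)$.

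Since $k(x_i,x)\lesssim\epsilon$ on $\mathcal G$, the value $\theta_t(x)$ is a positive multiple of $(T_0y)(z)+O(\zeta)$, uniformly over all schedules and times. All of these classifiers err on $\mathcal G\cap\{X_2=X_3=-X_1\}$, which has probability at least $1/4-\pi$. ∎
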